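# Generalized Sleeve Functions in High Dimensions: The Critical Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridge functions have Hessians of small rank, and so do sleeve functions once their radial part is frozen. We ask whether this pointwise property alone breaks the curse of dimensionality. We consider functions $f(x)=F(x,\|x\|^2)$ on the unit ball of $\mathbb R^d$, where each $F(\cdot,s)$ is $C^\infty$ with a Hessian of rank at most $k$. Under standard bounds on $F$ and its derivatives, the metric entropy of this class on the ball of radius $r$ is at most linear in $d$ if $r\le1/\sqrt{k+1}$. For larger $r$ and small error, it is exponential in $d$. Below the critical radius, it is also polynomial in the inverse error, with an exponent depending on $k$ and $r$. The reason is a new rigidity theorem: on every subcritical ball, each $F(\cdot,s)$ is affine along a full flat through every point, and the codimension of this flat is bounded independently of $d$. We also recover cancellation-free sums and compositions of smooth sleeve functions, in the interior of a ball without ambiguity points, from a dimension-independent number of exact second-order queries.

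**Keywords.** Sleeve functions, generalized ridge functions, degenerate Hessians, metric entropy, tractability.

**AMS subject classification.** 41A30, 41A46, 41A63, 53A07, 65D15.

## 1 Introduction

Smoothness alone does not make the uniform approximation of multivariate functions tractable [NW09], so one looks for additional structure. The best understood structure is that of a *ridge function* $g(Ax)$, where $A$ has few rows. Recovery algorithms are due to Cohen et al. [CDD+12] and to Fornasier, Schnass & Vybíral [FSV12]. Entropy and sampling numbers were studied by Mayer, Ullrich & Vybíral [MUV15], and Liu [Liu25] learns sums of ridge functions from queries.

Several non-linear versions have been proposed. Keiper [Kei17] introduced the *sleeve functions* $g(\operatorname{dist}(x,M)^2)$ and recovered them when $M$ is a subspace. Beinert [Bei21] treated well-separated curves, as a first step towards general sleeve functions. Functions of the nearest point on a manifold are studied by Kokot et al. [Kok26] and by Wu & Maggioni [WM26], who obtain regression rates governed by the intrinsic dimension, with constants polynomial in $d$. In each of these works, a low-dimensional object is postulated in advance.

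The models share a local feature. Beinert's algorithm rests on the fact that $x-\frac12\nabla\operatorname{dist}(x,\gamma)^2$ lies on the curve $\gamma$. The Hessian of $\operatorname{dist}(x,\gamma)^2-\|x\|^2$ therefore has rank at most one. This property can be checked point by point without mentioning a curve, and bounded rank survives sums and compositions. It is natural to ask whether the property already explains the absence of the curse of dimensionality.

Classical geometry gives a partial answer. By Chern & Lashof [CL57] and Hartman & Nirenberg [HN59], the gradient is constant along flat leaves wherever the rank of the Hessian is locally constant. Jerrard & Pakzad [JP14] extend this to Sobolev functions of varying rank. However, a leaf of non-maximal rank may end as soon as it meets the closure of the region of higher rank. This can happen arbitrarily close to the given point and in arbitrarily many directions, so these results do not yield bounds that are uniform in $d$.

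**Our Contribution.** We answer the question for the following class. Here $\mathring B$ is the open unit ball of $\mathbb R^d$, and $B_r$ is the closed ball of radius $r$ around the origin.

**Definition 1.1 (Generalized Sleeve Function).** A function $f(x)=F(x,\|x\|^2)$ with $F\colon\mathring B\times[0,1]\to\mathbb R$ is a *generalized sleeve function of rank $k$* if every $F(\cdot,s)$ is $C^\infty$ and
$$\operatorname{rank}\nabla_x^2F(x,s)\le k\qquad\text{for all }x,s.$$
It belongs to $\mathcal S_{d,k}$ if, in addition, $|F|$, $\|\nabla_xF\|$ and $\|\nabla^2_xF\|$ are at most one and $F$ is 1-Lipschitz in $s$.

The rank and the range of the Hessian may vary freely, and no bound on higher derivatives is assumed. Throughout, $k\ge1$ and $r_k:=1/\sqrt{k+1}$. Our results are the following.

- **Rigidity** (Theorem 4.4). Let a $C^\infty$ function on $\mathring B$ have a Hessian of rank at most $k$, and let $\varrho<r_k$. Then every point of $B_\varrho$ lies on a flat of codimension at most $K(k,\varrho)$ along which the gradient is constant throughout $B_\varrho$. This fails for $\varrho>r_k$.
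- **Critical radius** (Theorem 6.1). For $r<r_k$, the $\varepsilon$-entropy of $\mathcal S_{d,k}$ in the uniform norm on $B_r$ is at most $Cd\varepsilon^{-q}$, where $C$ and $q$ depend only on $k$ and $r$. For $r=r_k$ it is still at most linear in $d$. For $r>r_k$ and small $\varepsilon$ it is exponential in $d$. Regression under arbitrary designs has the same threshold. Our bound on $q$ is doubly exponential in $k$.
- **Recovery** (Theorems 7.1 and 7.2). Analytic functions with a bounded Hessian of rank at most $k$, and cancellation-free sleeve networks over crease-free manifolds, can be recovered on $B_r$, $r<1$, from $C\varepsilon^{-O(k^2)}$ exact second-order queries. The constants do not depend on $d$. Smooth functions with a bounded Hessian of rank at most $k$ on a ball of radius of order $\sqrt{kd}$ can be recovered on $B_1$ from $Cd\varepsilon^{-q}$ function values at fixed points.

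Several ideas come from elsewhere. The stratification by rank is that of [HN59, JP14]. The minimax arguments of Section 3 are modelled on domination in tournaments [ABK+06] and on the rounding of stable lotteries in committee selection [JMW20]. Section 5 is a continuous analogue of the quadratic bound of decision tree depth by certificate complexity, see [BW02], and its update is that of a Kalman filter.

**Roadmap.** Section 2 fixes the notation and shows that sleeve functions fit into Definition 1.1. In Section 3, we construct subspaces that almost avoid a family of disjoint discs. This yields the rigidity theorem in Section 4. Section 5 turns the flats into a partition of the ball into few convex cells. We determine the critical radius in Section 6 and treat recovery from queries in Section 7.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $P_V$ for the orthogonal projection onto a subspace $V$. A *flat* is an affine subspace. The *disc* with centre $y$, direction $V$ and radius $\tau$ is
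$$D(y,V,\tau):=y+(V\cap B_\tau).$$
Constants do not depend on $d$, except in the proof of Lemma 4.1.

**Definition 2.1 (Ruled Map).** A map $\Lambda$ is *$K$-ruled on $B_\varrho$* if, for every $x\in B_\varrho$, there is a subspace $V$ with $\operatorname{codim}V\le K$ such that $\Lambda$ is constant on $(x+V)\cap B_\varrho$.

Let $M$ be a compact $C^\infty$ submanifold, possibly with boundary. We call $M$ *crease-free* if every $x\in\mathring B$ has exactly one nearest point $\pi(x)$ in $M$, and this is an inner point. Then $\pi$ is $C^\infty$ on $\mathring B$ [DH94, Thm 4.1]. The function
$$u(x):=\operatorname{dist}(x,M)^2-\|x\|^2=\min_{y\in M}\bigl(\|y\|^2-2\langle x,y\rangle\bigr)$$
is concave with $\nabla u=-2\pi$. Hence $D\pi(x)$ is symmetric and positive semi-definite. Differentiating the orthogonality of $x-\pi(x)$ to the tangent space $T(x)$ at $\pi(x)$ shows that the range of $D\pi(x)$ is exactly $T(x)$.

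For crease-free $M_1,\dots,M_m$ and $\Phi\in C^\infty(\mathbb R^m)$, we call
$$f(x)=\Phi\bigl(\operatorname{dist}(x,M_1)^2,\dots,\operatorname{dist}(x,M_m)^2\bigr)\tag{1}$$
a *sleeve network of order* $k:=\sum_j(\dim M_j+1)$. With $F(x,s):=\Phi(s+u_1(x),\dots,s+u_m(x))$, we have
$$\nabla_x^2F=-2\sum_j\partial_j\Phi\,D\pi_j+4\sum_{i,j}\partial_i\partial_j\Phi\;\pi_i\pi_j^{\mathsf T}.$$
So $f$ is a generalized sleeve function of rank $k$.

The same calculation shows that a smooth function of generalized sleeve functions of ranks $k_j$ has rank $\sum_j(k_j+1)$. Further members are the smooth ridge functions, the functions $g(\pi(x))$ of [WM26], which have rank $2\dim M$, and the varying-coefficient functions $\langle a(x_1),x\rangle$, which have rank two.

## 3 Avoiding Families of Discs

We use the following elementary fact. A finite family in an $l$-dimensional space contains at most $l$ vectors of which all members are linear combinations with coefficients in $[-1,1]$. Indeed, choose a basis of the span with maximal volume and apply Cramer's rule. We call these vectors a *maximal basis*.

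The first lemma replaces a random subspace, which misses each disc with fixed probability, by one subspace that misses all of them.

**Lemma 3.1 (Common Avoidance).** *Let $K\ge1$ and $0<\delta\le1$. Let $Y\subset B_1$ be finite, and let $V_y$, $y\in Y$, be subspaces of codimension at most $K$. Let $\nu$ be a finitely supported probability measure on subspaces of codimension at most $2K$ such that*
$$\nu\{U:U\cap D(y,V_y,\delta)=\emptyset\}\ge\tfrac14\qquad\text{for all }y\in Y.$$
*Then some subspace of codimension at most $2^{13}K^5\delta^{-2}$ misses all discs $D(y,V_y,\delta/2)$.*

*Proof.* If $U$ misses $D(y,V_y,\delta)$, strict separation gives a vector $a=a(U,y)\in U^\perp$ with $1=\langle a,y\rangle>\delta\|P_{V_y}a\|$. Thus
$$\operatorname{dist}(a,V_y^\perp)\le1/\delta\qquad\text{and}\qquad\langle a,z\rangle\ge\tfrac12\quad\text{for }z\in D(y,V_y,\delta/2).\tag{2}$$
Otherwise we set $a(U,y):=0$.

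*Step 1: a random list.* Let $n:=2^{10}K^2$. For a list $S=(y_1,\dots,y_n)\in Y^n$, put $N_S:=\sum_lV_{y_l}^\perp$. We say that $S$ *fails* for $(U,y)$ if $\operatorname{dist}(a(U,y),N_S)>2K/\delta$.

Fix $U$ and $y_0,\dots,y_n$, and choose a maximal basis among the vectors $a(U,y_l)\in U^\perp$. If the index $l$ is not in this basis, then by (2) the list without $y_l$ does not fail for $(U,y_l)$. Hence, for independent $y_0,\dots,y_n$ with any common distribution, the list $(y_1,\dots,y_n)$ fails for $(U,y_0)$ with probability at most $2K/n$. The minimax theorem now provides a random list $S$, independent of $U\sim\nu$, such that
$$\mathbb P[S\text{ fails for }(U,y)]\le2K/n\qquad\text{for every }y\in Y.$$

*Step 2: a fixed list.* Call $(U,y)$ *typical* if $S$ fails for it with probability at most $1/(32K)$. By Markov's inequality, for each $y$ the atypical $U$ have measure at most $64K^2/n=1/16$.

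For fixed $U$, choose a maximal basis among the $a(U,y)$ with $(U,y)$ typical. With probability at least $15/16$, the list $S$ fails for no member of this basis. In that case all typical $a(U,y)$ lie within $4K^2/\delta$ of $N_S$. We fix a list $S$ for which this happens for a set of $U$ of measure at least $15/16$.

Let $P$ be the projection onto $N_S^\perp$. For each $y$, the subspaces $U$ satisfying
$$U\cap D(y,V_y,\delta)=\emptyset\qquad\text{and}\qquad\|Pa(U,y)\|\le4K^2/\delta\tag{3}$$
then have measure at least $\frac14-\frac1{16}-\frac1{16}=\frac18$.

*Step 3: principal components.* Let $\Pi_U$ be the projection onto $P(U^\perp)$, and let $\Pi:=\int\Pi_U\,d\nu(U)$. Then $\operatorname{tr}\Pi\le2K$. Take $z\in N_S^\perp\cap D(y,V_y,\delta/2)$. If $U$ satisfies (3), then
$$\tfrac12\le\langle Pa(U,y),z\rangle\le4K^2\delta^{-1}\|\Pi_Uz\|.$$
Since $\|z\|<2$, it follows that
$$\langle\Pi z,z\rangle\ge2^{-9}\delta^2K^{-4}>\theta\|z\|^2\qquad\text{with}\qquad\theta:=2^{-11}\delta^2K^{-4}.$$
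Let $E$ be spanned by the eigenvectors of $\Pi$ with eigenvalue above $\theta$. Then no such $z$ is orthogonal to $E$, so $(N_S+E)^\perp$ misses all the discs. Its codimension is at most $nK+2K/\theta\le2^{13}K^5\delta^{-2}$. ∎

In the next statement, the family may be infinite and the discs may be arbitrarily close to each other. The discs only have to be slightly larger than the ball containing their centres. This is what later produces the sharp radius.

**Proposition 3.2 (Disjoint Discs).** *Let $K\ge1$, $0\le\tau\le1$ and $0<\delta\le1$. Let $\Lambda$ be a map on an arbitrary set $Y\subset B_\tau$, and let $V_y$, $y\in Y$, be subspaces of codimension at most $K$. Assume that*
$$D(y,V_y,\tau+2\delta)\cap D(y',V_{y'},\tau+2\delta)=\emptyset\qquad\text{whenever }\Lambda(y)\ne\Lambda(y').$$
*Then there is a subspace $V$ of codimension at most $2^{14}K^6\delta^{-2}$ such that $\Lambda$ takes at most $K+1$ values on $Y\cap V$.*

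*Proof.* If $\Lambda(y)\neq\Lambda(y')$, then
$$V_y\cap D(y',V_{y'},\delta)=\emptyset\qquad\text{or}\qquad V_{y'}\cap D(y,V_y,\delta)=\emptyset.\tag{4}$$
Otherwise there are $e\in V_y\cap B_\delta$ and $e'\in V_{y'}\cap B_\delta$ with $y'+e'\in V_y$ and $y+e\in V_{y'}$. The point $y+e+y'+e'$ would then lie in both large discs.

Let $l:=\min\{d,\lfloor2^{13}K^5\delta^{-2}\rfloor\}$. We call $y$ *transversal* to $V$ if $V+V_y=\mathbb R^d$. We claim that, for some $V$ of codimension $l$, the map $\Lambda$ takes at most one value on the transversal points of $Y\cap V$.

Suppose not. Then every $V$ of codimension $l$ contains a pair of transversal points with different values. By transversality, all subspaces close to $V$ meet the discs of radius $\delta/2$ at both points. The Grassmannian is compact, so there is a finite family of such pairs with the following property:

> Every subspace of codimension at most $l$ meets both discs of radius $\delta/2$ of some pair.

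For a pair $\alpha=\{y,y'\}$, put $U_\alpha:=V_y\cap V_{y'}$. We say that $\alpha$ *blocks* $\beta$ if $U_\alpha$ misses the disc of radius $\delta$ at one of the points of $\beta$. From any two pairs, equal or not, we can pick one point each so that the two values differ. By (4), one of the pairs blocks the other. So if $\alpha$ and $\beta$ are independent and identically distributed, $\alpha$ blocks $\beta$ with probability at least $1/2$.

By the minimax theorem, some random $\alpha$ blocks every fixed $\beta$ with probability at least $1/2$. Each pair therefore has a point whose disc is missed by $U_\alpha$ with probability at least $1/4$. Lemma 3.1, applied to these points, contradicts the displayed property. This proves the claim.

Now replace $\mathbb R^d$ by $V$, the set $Y$ by the non-transversal points of $Y\cap V$, and $V_y$ by $V_y\cap V$. The assumptions persist, at most one value has been discarded, and the codimension of every remaining $V_y$ has dropped. Points with codimension zero are always transversal. Hence no point remains after $K+1$ repetitions, and the total codimension is at most $(K+1)l\le2^{14}K^6\delta^{-2}$. ∎

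## 4 Ruling of Functions with Low-Rank Hessian

In this section, $f\in C^\infty(\mathring B)$ has a Hessian $H:=\nabla^2f$ of rank at most $k$. Let $X_j$ be the closure in $\mathring B$ of the open set $\{\operatorname{rank}H\ge j\}$, so that
$$\mathring B=X_0\supset X_1\supset\dots\supset X_{k+1}=\emptyset.$$
We call $x$ *regular of rank $j$* if $\operatorname{rank}H(x)=j$ and $\operatorname{rank}H\ge j$ on the whole level set $\{z:\nabla f(z)=\nabla f(x)\}$.

A leaf may end when it meets $X_{j+1}$. The next lemma shows that it continues if the gradient takes only finitely many values there.

**Lemma 4.1 (Continuation).** *Let $x$ be regular of rank $j$, and let $v\in\ker H(x)$ with $x+v\in\mathring B$. If $\nabla f$ takes finitely many values on $[x,x+v]\cap X_{j+1}$, then $\nabla f$ is constant on the segment $[x,x+v]$.*

*Proof.* Put $z(t):=x+tv$ and $w(t):=H(z(t))v$. Thus $w$ is the derivative of $\nabla f(z(t))$, and $w(0)=0$. Let $t_0\le1$ be maximal with $w=0$ on $[0,t_0]$, and suppose $t_0<1$. By regularity, $\operatorname{rank}H(z(t_0))\ge j$. On a small neighbourhood $\Omega$ of $z(t_0)$, the $j$ largest singular values of $H$ are therefore at least some $c>0$, and $D^3f$ is bounded.

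Near a point $y\in\Omega\setminus X_{j+1}$, the rank is constantly $j$. So every $a\in\ker H(y)$ extends to a smooth vector field $\tilde a$ with $H\tilde a=0$. Differentiating $\langle H\tilde a,a\rangle=0$ at $y$ gives $D^3f(y)[a,a,\cdot]=0$. If $a$ is the projection of $v$ onto $\ker H(y)$, then $\|v-a\|\le\|H(y)v\|/c$. Consequently,
$$\|D^3f(y)[v,v,\cdot]\|=\|D^3f(y)[v-a,v+a,\cdot]\|\le C\|H(y)v\|.$$
This means that $\|w'(t)\|\le C\|w(t)\|$ for all $t$ near $t_0$ with $z(t)\notin X_{j+1}$.

Near a parameter with $w(t)\ne0$, the map $t\mapsto\nabla f(z(t))$ is injective. By assumption, only finitely many nearby parameters then lead into $X_{j+1}$. By continuity, the inequality holds for all $t$ near $t_0$ with $w(t)\neq0$. Hence $(\|w\|^2)'\le2C\|w\|^2$ on a neighbourhood of $t_0$. Gronwall's lemma shows that $w$ vanishes beyond $t_0$, a contradiction. ∎

**Lemma 4.2 (Regular Points).** *Every point of $X_j\setminus X_{j+1}$ is a limit of regular points of rank $j$.*

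*Proof.* Such a point is a limit of points $y\notin X_{j+1}$ of rank $j$, and the rank is constant near each $y$. For $j=0$ we are done. Otherwise, let $P$ be the projection onto the range of $H(y)$. The map $P\nabla f$ from $\mathring B$ into this range is a submersion near $y$, and hence open there. By Sard's theorem [Sar42], there are points $x$ arbitrarily close to $y$ for which $P\nabla f(x)$ is a regular value. Then $PH$ has rank $j$ on the whole level set of $\nabla f$ through $x$. ∎

For the maximal rank, the two lemmas reproduce the classical result.

**Corollary 4.3 (Maximal Rank, cf. [CL57, HN59]).** *If $H(x)$ has the maximal rank $j$ attained on $\mathring B$, then $\nabla f$ is constant on $(x+\ker H(x))\cap\mathring B$. If these points are dense, then $\nabla f$ is $j$-ruled on $B_\varrho$ for every $\varrho<1$.*

*Proof.* Since $X_{j+1}=\emptyset$, Lemma 4.1 applies to every regular point of rank $j$. Both assertions follow by passing to limits of flats. ∎

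**Theorem 4.4 (Ruling).** *For $k\ge1$ and $\varrho<r_k$, there is $K=K(k,\varrho)$ with the following property. For every $d$ and every $f\in C^\infty(\mathring B)$ with $\operatorname{rank}\nabla^2f\le k$, the gradient $\nabla f$ is $K$-ruled on $B_\varrho$.*

*Proof.* Choose $\delta>0$ with $(k+1)(\varrho^2+8k\delta)<1$. Define
$$K_{k+1}:=1,\qquad K_j:=k+1+\lceil2^{14}K_{j+1}^6\delta^{-2}\rceil.$$
We prove the following by downward induction on $j$. If $x\in X_j$ and $\tau\ge0$ satisfy
$$\|x\|^2+(k+1-j)(\tau^2+8k\delta)<1,\tag{5}$$
then $\nabla f$ is constant on $D(x,V,\tau)$ for some subspace $V\perp x$ with $\operatorname{codim}V\le K_j$.

For $j=k+1$ there is nothing to prove. Let $j\le k$. Points of $X_{j+1}$ are covered by the induction hypothesis. Since (5) is strict and the Grassmannians are compact, the conclusion passes to limits in $x$. By Lemma 4.2, we may thus assume that $x$ is regular of rank $j$.

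Consider the set
$$Y:=\{y\in B_\tau:y\perp x,\ x+y\in X_{j+1}\}\qquad\text{with}\qquad\Lambda(y):=\nabla f(x+y).$$
For $y\in Y$, we have $\|x+y\|^2\le\|x\|^2+\tau^2$. Moreover, $(\tau+2\delta)^2\le\tau^2+8\delta$. Therefore
$$\|x+y\|^2+(k-j)\bigl((\tau+2\delta)^2+8k\delta\bigr)\le\|x\|^2+(k+1-j)(\tau^2+8k\delta)<1.$$
By the induction hypothesis, $\nabla f$ is constant on a disc $x+D(y,V_y,\tau+2\delta)$ with $\operatorname{codim}V_y\le K_{j+1}$. Discs with different values of $\Lambda$ are then disjoint. Proposition 3.2 provides a subspace $V'$ such that $\Lambda$ takes finitely many values on $Y\cap V'$.

Put $V:=V'\cap\ker H(x)\cap x^\perp$. Its codimension is at most $K_j$, and Lemma 4.1 applies to every $v\in V\cap B_\tau$. This completes the induction.

Finally, let $x\in B_\varrho\subset X_0$ and $\tau^2:=\varrho^2-\|x\|^2$. Then (5) holds for $j=0$. Since $V\perp x$, we have $D(x,V,\tau)=(x+V)\cap B_\varrho$, and the theorem holds with $K:=K_0$. ∎

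## 5 Partition into Convex Cells

Let $0<r<\varrho\le1$. Let $\Lambda$ be a 1-Lipschitz map from $B_\varrho$ into a normed space that is $K$-ruled on $B_\varrho$. An *$\varepsilon$-leaf at $c$* is given by a subspace $N$ with $\dim N\le K$ such that
$$\|\Lambda(z)-\Lambda(c)\|\le\varepsilon\qquad\text{for all }z\in(c+N^\perp)\cap B_\varrho.$$
We build a tree whose nodes carry a cell, a centre $c$ and an invertible matrix $A$. The matrix records in which directions the cell is already thin.

**Algorithm 5.1 (Cell Refinement).**

INPUT: $r$, $\varrho$, $K$, $\varepsilon\in(0,1]$, and access to $\varepsilon$-leaves.

INITIALIZATION:

1. Set $\eta:=(\varrho-r)/3$, $T_0:=\lceil6\eta^{-2}+10K\ln(2/\varepsilon)\rceil$, $T:=2T_0+1$, and $h:=\eta/\sqrt{KT}$.
2. Give the root the cell $B_r$, the centre $c_0:=0$, and the matrix $A_0:=I$.

ITERATIONS: At each node $(c_n,A_n)$ of depth $n<T$:

3. Request an $\varepsilon$-leaf $N_n$ at $c_n$. Let $P_n$ be the projection onto $A_n^{\mathsf T}N_n$, and fix an orthonormal basis of this space.
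4. For $x$ in the cell, round the coordinates of $u_n:=P_nA_n^{-1}(x-c_n)$ to the nearest multiples of $h$, breaking ties upwards. Split the cell according to the result $\hat u_n$.
5. Give each non-empty part the data $c_{n+1}:=c_n+\frac34A_n\hat u_n$ and $A_{n+1}:=A_n(I-\frac12P_n)$.

OUTPUT: The cells of depth $T$.

**Theorem 5.2 (Partition).** *All centres in Algorithm 5.1 lie in $B_\varrho$, and the tree has at most*
$$C(K,\eta)\,\varepsilon^{-21K^2\ln(6/\eta)}$$
*nodes. The output is a partition of $B_r$ into convex cells. For $x,x'$ in the same cell, $\|\Lambda(x)-\Lambda(x')\|\le4\varepsilon$.*

*Proof.* Each cell is the intersection of $B_r$ with half-open slabs, and thus convex.

*Size of the tree.* Fix a branch, and write $w_n(z):=A_n^{-1}(z-c_n)$. Then $w_{n+1}=(I+P_n)(w_n-\frac34\hat u_n)$. Expanding the square gives
$$\|w_{n+1}\|^2=\|w_n\|^2+3\|P_nw_n-\hat u_n\|^2-\tfrac34\|\hat u_n\|^2.$$
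For every $z\in\mathbb R^d$, we therefore have
$$\|w_n(z)\|^2+\tfrac34\sum_{i<n}\|\hat u_i\|^2=\|z\|^2+3\sum_{i<n}\|P_iw_i(z)-\hat u_i\|^2.$$
For a point of the cell, each squared rounding error is at most $Kh^2/4=\eta^2/(4T)$. Inserting first $z=c_n$ and then a point of the cell, we obtain
$$\|c_n\|^2\le\tfrac34\sum_{i<n}\|\hat u_i\|^2\le r^2+\eta^2\le\varrho^2.\tag{6}$$

A node of depth $n$ is determined by the coordinates of $\hat u_0/h,\dots,\hat u_{n-1}/h$. Padded with zeros, they form a point of $\mathbb Z^{KT}$ of norm at most $\sqrt{4KT/3}/\eta$. The unit ball of $\mathbb R^l$ has volume at most $(2\pi e/l)^{l/2}$, so a volume comparison bounds the number of these points by $(6/\eta)^{KT}$. The tree thus has at most $(T+1)(6/\eta)^{KT}$ nodes, which gives the stated bound.

*Few rounds are bad.* Fix $x\in B_r$ and its branch. Let $\Lambda$ be constant on $(x+V)\cap B_\varrho$, where $l:=\operatorname{codim}V\le K$. Let the columns of $E\in\mathbb R^{d\times l}$ be an orthonormal basis of $V^\perp$, and consider
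$$G_n:=\bigl(E^{\mathsf T}A_n,\ \varepsilon I\bigr)\in\mathbb R^{l\times(d+l)}.$$
Let $Q_n$ be the projection onto the row space of $G_n$, and extend $P_n$ by zero to $\mathbb R^{d+l}$. We call round $n$ *good* for $x$ if $\|u_n\|\le\eta$ and $\|P_nQ_n\|\le\frac12$.

If $\|u_n\|>\eta$, then $\|\hat u_n\|>\eta/2$. By (6), this happens at most $6\eta^{-2}$ times. Further, $G_{n+1}G_{n+1}^{\mathsf T}=G_n(I-\frac34P_n)G_n^{\mathsf T}$, and hence
$$\frac{\det G_{n+1}G_{n+1}^{\mathsf T}}{\det G_nG_n^{\mathsf T}}=\det\bigl(I-\tfrac34Q_nP_nQ_n\bigr)\le1-\tfrac34\|P_nQ_n\|^2.$$
The determinants start at $(1+\varepsilon^2)^l$ and never fall below $\varepsilon^{2l}$. Each round with $\|P_nQ_n\|>\frac12$ reduces them by a factor of $13/16$ or better. There are thus at most $10K\ln(2/\varepsilon)$ such rounds. Altogether, all but $T_0$ rounds are good.

*Good rounds are accurate.* In a good round, $P_n(I-Q_n)P_n\succeq\frac34I$ on the range of $P_n$. So this range contains a vector $b$ with $P_n(I-Q_n)b=-u_n$ and $\|b\|\le2\eta$. The vector $(\xi,\zeta):=(I-Q_n)b\in\mathbb R^d\times\mathbb R^l$ lies in the kernel of $G_n$, and therefore
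$$P_n\xi=-u_n,\qquad E^{\mathsf T}A_n\xi=-\varepsilon\zeta,\qquad\|\xi\|,\|\zeta\|\le2\eta.$$
Put $z:=x+A_n\xi$ and $z':=x+P_VA_n\xi$. Both points lie in $B_\varrho$ because $\|A_n\|\le1$.

The first identity says that $z\in c_n+N_n^\perp$. The second gives $\|z-z'\|\le2\eta\varepsilon\le\varepsilon$. Since $\Lambda(z')=\Lambda(x)$, we conclude that $\|\Lambda(x)-\Lambda(c_n)\|\le2\varepsilon$.

Two points in the same final cell have the same branch. As $T>2T_0$, some round is good for both, and the assertion follows. ∎

For $\Lambda=\nabla f$, convexity of the cells has a useful consequence: on each cell, $f$ differs by at most $8\varepsilon$ from its tangent plane at any point of that cell.

## 6 The Critical Radius

Let $\mathcal H_{d,k}(\varepsilon,r)$ be the logarithm of the least number of functions needed to approximate every member of $\mathcal S_{d,k}$ uniformly on $B_r$ up to $\varepsilon$.

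**Theorem 6.1 (Critical Radius).** *Let $k\ge1$ and $0<r<1$.*

1. *If $r<r_k$, there are $C,q$ depending only on $k$ and $r$ such that $\mathcal H_{d,k}(\varepsilon,r)\le Cd\varepsilon^{-q}$ for all $d$ and all $\varepsilon\in(0,1]$.*
2. *If $r=r_k$, then $\mathcal H_{d,k}(\varepsilon,r)\le C(k,\varepsilon)\,d$.*
3. *If $r>r_k$, there are $c,\varepsilon_0>0$ depending only on $k$ and $r$ such that $\mathcal H_{d,k}(\varepsilon,r)\ge\lfloor e^{cd}\rfloor\ln2$ for all $d$ and all $\varepsilon\le\varepsilon_0$.*

*Proof.* (1) Choose $r<\varrho<\varrho'<r_k$, and fix $s$. By Theorem 4.4, the 1-Lipschitz map $\Lambda:=\nabla_xF(\cdot,s)$ is $K$-ruled on $B_{\varrho'}$ with $K=K(k,\varrho')$.

Put $\varepsilon':=\frac12\min\{\varepsilon,\varrho'-\varrho\}$. Fix an $\varepsilon'$-net $\mathcal L$ of the subspaces of dimension at most $K$, in the metric $\|P_N-P_{N'}\|$. The usual volume bound for $d\times K$ matrices allows $\ln\#\mathcal L\le Cd\ln(2/\varepsilon)$.

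Let $c\in B_\varrho$, let $\Lambda$ be constant on $(c+N^\perp)\cap B_{\varrho'}$, and let $N'\in\mathcal L$ approximate $N$. Every point of $(c+N'^\perp)\cap B_\varrho$ lies within $2\varepsilon'$ of $(c+N^\perp)\cap B_{\varrho'}$. So $N'$ is an $\varepsilon$-leaf at $c$, and Algorithm 5.1 can be run with answers from $\mathcal L$ only.

The resulting partition is determined by at most $C\varepsilon^{-q_0}$ such answers, where $q_0$ is the exponent of Theorem 5.2. On each cell, $F(\cdot,s)$ is within $8\varepsilon$ of an affine function with slope at most one and intercept at most two. We replace it by a member of a fixed uniform $\varepsilon$-net of these affine functions. This net also has logarithmic size at most $Cd\ln(2/\varepsilon)$.

We do this for every $s\in\varepsilon\mathbb Z\cap[0,1]$. At the point $x$, we use the largest such $s$ with $s\le\|x\|^2$. The total error is at most $10\varepsilon$, and the logarithm of the number of possible approximants is at most $Cd\varepsilon^{-q_0-1}\ln(2/\varepsilon)$. Rescaling $\varepsilon$ proves the assertion.

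(2) Members of $\mathcal S_{d,k}$ are 3-Lipschitz. For $\varepsilon<1$, replacing $f(x)$ by $f((1-\varepsilon)x)$ gives
$$\mathcal H_{d,k}(4\varepsilon,r_k)\le\mathcal H_{d,k}(\varepsilon,(1-\varepsilon)r_k),$$
and (1) applies.

(3) Choose $t\in(r_k,r)$ and $\gamma\in(0,t)$ with $1+k\gamma<(k+1)t^2$. By Hoeffding's inequality for random sign vectors, there are $J:=\lfloor e^{\gamma^2d/4}\rfloor$ unit vectors $a_i$ with $\langle a_i,a_j\rangle\le\gamma$ for $i\ne j$.

No point $x\in\mathring B$ satisfies $\langle a_i,x\rangle>t$ for $k+1$ indices. Otherwise, summing over these indices would give
$$(k+1)^2t^2<\Bigl\|\sum a_i\Bigr\|^2\le(k+1)(1+k\gamma).$$
Take $\phi\in C^\infty(\mathbb R)$ vanishing on $(-\infty,t]$, with $\phi(r)>0$ and $|\phi|,|\phi'|,|\phi''|\le1/k$. For $\sigma\in\{\pm1\}^J$, put
$$f_\sigma(x):=\sum_i\sigma_i\,\phi(\langle a_i,x\rangle).$$
At most $k$ summands contribute to $f_\sigma$ and its derivatives at any point, so $f_\sigma\in\mathcal S_{d,k}$. Since $f_\sigma(ra_i)=\sigma_i\phi(r)$, these $2^J$ functions are $2\phi(r)$-separated on $B_r$. ∎

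**Remark 6.2.** The factor $d$ cannot be removed, because $\mathcal S_{d,k}$ contains all linear functions of slope at most one. The proof of (1) uses the rank only through Theorem 4.4. In view of (3), that theorem therefore fails for every $\varrho\in(r_k,1)$.

**Corollary 6.3 (Regression).** *Let $f\in\mathcal S_{d,k}$. Let $(x_i,y_i)$, $i\le n$, be independent copies of a pair $(x,y)$ with $|y|\le2$ and $\mathbb E[y\mid x]=f(x)$, where $x$ has an arbitrary distribution $\mu$ on $B_r$.*

*For $r<r_k$ and $n\ge d$, an estimator that does not depend on $\mu$ achieves*
$$\mathbb E\|\hat f-f\|_{L^2(\mu)}^2\le C(k,r)\,(d/n)^{2/(q+2)}.$$
*For $r>r_k$, there is a $\mu$ under which every estimator needs exponentially many samples in $d$ to reach a fixed worst-case error, even without noise.*

*Proof.* Let $\mathcal G$ be a finite set of functions with values in $[-1,1]$. By Bernstein's inequality, least squares over $\mathcal G$ has expected squared error at most
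$$2\min_{g\in\mathcal G}\|g-f\|_{L^2(\mu)}^2+C\ln(e\,\#\mathcal G)/n,$$
see [GKKW02]. Take for $\mathcal G$ the net of Theorem 6.1, truncated to $[-1,1]$, with $\varepsilon=(d/n)^{1/(q+2)}$.

For $r>r_k$, let $\mu$ be uniform on the points $ra_i$, and let $\sigma$ be uniformly random. If $n\le J/2$, at least half of the signs remain unobserved. The expected squared error is then at least $\phi(r)^2/2$. ∎

## 7 Recovery from Queries

Uniform recovery from point queries needs an additional assumption, already for ridge functions. A single summand $\phi(\langle a,x\rangle)$ can be supported in a cap that only exponentially many queries detect [MUV15]. We exclude this in two ways: by non-degeneracy, or by a larger domain.

For the sleeve network (1), differentiation gives $\nabla^2f=\lambda I-L$, where $\lambda:=2\sum_j\partial_j\Phi$ and
$$L:=2\sum_j\partial_j\Phi\,D\pi_j-4\sum_{i,j}\partial_i\partial_j\Phi\,(x-\pi_i)(x-\pi_j)^{\mathsf T}.$$
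The range of $L(x)$ is contained in
$$W(x):=\sum_j\bigl(T_j(x)+\mathbb R\,(x-\pi_j(x))\bigr).$$
We call the network *cancellation-free* if the range equals $W(x)$ for almost every $x$. There are two simple sufficient conditions for equality at $x$.

- All $\partial_j\Phi$ are positive and $\nabla^2\Phi$ is negative definite. Then $L$ is a sum of positive semi-definite matrices whose ranges span $W(x)$. This covers $\frac1m\sum_j\bigl(1-e^{-\operatorname{dist}(x,M_j)^2}\bigr)$ for every relative position of the manifolds.
- We have $\dim W(x)=k$, no $\partial_j\Phi$ vanishes, and $\nabla^2\Phi$ is invertible. Then $L$ is congruent to an invertible block-diagonal matrix on $W(x)$.

**Theorem 7.1 (Second-Order Queries).** *Let $0<r<1$, $\varepsilon\in(0,1]$, and $q:=22(k+1)^2\ln\frac{36}{1-r}$. In each of the following cases, a randomized algorithm almost surely approximates $f$ uniformly on $B_r$ up to $\varepsilon$, using at most $C\varepsilon^{-q}$ exact evaluations of $(f,\nabla f,\nabla^2f)$ in $\mathring B$.*

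1. *The function $f$ is real-analytic on $\mathring B$ with $\operatorname{rank}\nabla^2f\le k$ and $\|\nabla^2f\|\le1$. Here $C=C(k,r)$.*
2. *The function $f$ is a cancellation-free sleeve network of order $k<d/2$, all $M_j$ lie in $B_R$, and $\Phi$ is 1-Lipschitz on $[0,\infty)^m$ in the maximum norm. Here $C=C(k,r,R)$.*

*Proof.* Put $\varrho:=(1+r)/2$. In each case, we give a 1-Lipschitz map $\Lambda$ that is $(k+1)$-ruled on $B_\varrho$. We also show that, for almost every $x$, the Hessian at $x$ reveals a subspace $N(x)$ of dimension at most $k+1$ such that $\Lambda$ is constant on $(x+N(x)^\perp)\cap\mathring B$.

In case (1), let $\Lambda:=\nabla f$ and $N(x):=\operatorname{ran}\nabla^2f(x)$. By analyticity, the rank is maximal almost everywhere, and Corollary 4.3 applies.

In case (2), let $\Lambda:=(u_1,\dots,u_m)/(2R)$ with the maximum norm, and let $N(x):=W(x)+\mathbb Rx$. The map $\Lambda$ is 1-Lipschitz since $\nabla u_j=-2\pi_j$. The Hessian of $u_j$ has constant rank, so Corollary 4.3 shows that $\nabla u_j$ is constant on $(x+T_j(x)^\perp)\cap\mathring B$. As $N(x)$ contains $T_j(x)$ and $\pi_j(x)$, each $u_j$ is constant on $(x+N(x)^\perp)\cap\mathring B$. This holds for every $x$. Moreover, $\lambda$ is the only eigenvalue of $\nabla^2f(x)$ with multiplicity above $d/2$. Hence the Hessian determines $L(x)$, and thus $N(x)$ for almost every $x$.

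When Algorithm 5.1 requests a leaf at $c$, we draw $x$ uniformly from the ball of radius $\frac12\min\{\varepsilon,1-\varrho\}$ around $c$ and return $N(x)$. Translating by $x-c$ shows that this is almost surely an $\varepsilon$-leaf at $c$.

In case (1), we finally query one tangent plane per cell, which has error at most $8\varepsilon$. In case (2), we cut each cell by the shells $i\varepsilon\le\|x\|^2<(i+1)\varepsilon$. On each piece, $\operatorname{dist}(x,M_j)^2=\|x\|^2+u_j(x)$ varies by at most $(8R+1)\varepsilon$. So one function value per piece gives this accuracy. Theorem 5.2 with $K=k+1$ and $\eta=(1-r)/6$ bounds the number of queries, and rescaling $\varepsilon$ completes the proof. ∎

In case (2), neither the manifolds nor the individual summands are identified. The manifolds may intersect or nearly coincide.

If the domain is large enough, non-degeneracy is not needed, and function values at fixed points suffice.

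**Theorem 7.2 (Function Values).** *Consider the $C^\infty$ functions on the open ball of radius $8\sqrt{(2k+1)d}$ whose Hessian has rank at most $k$ and norm at most one. There are $C,q$ depending only on $k$ such that, for every $\varepsilon\in(0,1]$, some set $Z$ of at most $Cd\varepsilon^{-q}$ points has the following property. Any two of these functions that differ by at most $\varepsilon/2$ on $Z$ differ by at most $\varepsilon$ on $B_1$.*

Consequently, any member of the class that fits the values on $Z$ is a uniform approximation on $B_1$.

*Proof.* The difference $g$ of two such functions has a Hessian of rank at most $2k$ and norm at most two. After rescaling, Theorem 4.4 with $\varrho=r_{2k}/2$ shows that $\nabla g$ is $K$-ruled on $B_{4\sqrt d}$, where $K$ depends only on $k$.

Suppose that $g(x)>\varepsilon$ for some $x\in B_1$. Let $N$ be spanned by $\nabla g(x)$ and the normal space of the flat through $x$. Then $g$ and $\nabla g$ are constant on $(x+N^\perp)\cap B_{4\sqrt d}$. Choose an orthonormal basis $(e_i)$ of $N$ with $\langle\nabla g(x),e_i\rangle\ge0$. With $\delta^2:=\varepsilon/(2K+2)$, put
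$$S:=\{z\in B_{3\sqrt d}:0\le\langle e_i,z-x\rangle\le\delta\text{ for all }i\}.$$
For $z\in S$, the vector $b:=P_N(z-x)$ satisfies $\|b\|^2\le\varepsilon/2$. Taylor expansion at $z-b\in(x+N^\perp)\cap B_{4\sqrt d}$ gives
$$g(z)\ge g(x)+\langle\nabla g(x),b\rangle-\|b\|^2>\varepsilon/2.$$

A standard Gaussian vector $z$ satisfies the slab conditions with probability at least $(c\delta)^{K+1}$, for an absolute constant $c\in(0,1)$, and then $\|P_Nz\|\le2$. Independently, $\|P_{N^\perp}z\|^2\le2d$ with probability at least $1/2$. So $S$ has Gaussian measure at least $\theta:=\frac12(c\delta)^{K+1}$.

The intersections of $B_{3\sqrt d}$ with at most $2K+2$ half-spaces form a family of VC dimension at most $C(K)d$. By the net theorem of Haussler & Welzl [HW87], some set $Z\subset B_{3\sqrt d}$ of at most $C(K)\,d\,\theta^{-1}\ln(2/\theta)$ points meets every member of measure at least $\theta$. In particular, $Z$ meets $S$, so $g>\varepsilon/2$ at some point of $Z$. The same argument applies to $-g$. ∎

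## 8 Conclusion

A pointwise bound $k$ on the rank of the Hessian removes the curse of dimensionality from the metric entropy exactly up to the radius $1/\sqrt{k+1}$. No subspace or manifold has to be postulated: below this radius, flats of bounded codimension exist automatically. The same flats allow sums and compositions of crease-free sleeve functions to be recovered without separating their components, provided that no cancellation occurs.

Several questions remain. Our bound on $K(k,\varrho)$, and hence on the exponents in Theorems 6.1 and 7.2, is doubly exponential in $k$ and probably far from optimal. We do not know whether the entropy is polynomial in $1/\varepsilon$ at the critical radius itself. Infinite differentiability enters through Sard's theorem, and it would be interesting to reach $C^2$. We have counted samples and queries but not running time, and Theorem 7.1 assumes exact Hessians. Finally, sleeve networks whose ambiguity sets meet the ball are not covered.
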